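# THE EXACT MEASUREMENT THRESHOLD FOR AN UNKNOWN ORTHOGONAL SYSTEM: INDEPENDENT SIMULTANEOUS PERTURBATION CAN BE IMPROVED BY A FACTOR OF FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown $n\times n$ orthogonal system is measured in Gaussian noise of fixed variance $\sigma^2$, with inputs in the unit ball. We seek the input that produces a given unit output. Suppose that $n\to\infty$ and that about $\tau\sigma^2n^2$ measurements are allowed. We prove that the minimax squared error over all adaptive procedures tends to $(1+\sqrt{1-4\tau})/2$ for $\tau<1/4$ and to $0$ for $\tau>1/4$. It therefore jumps from $1/2$ to $0$. If all but the last $o(n^2)$ inputs are independent random sign perturbations, the best limiting error is $\max(1-\tau,0)$. For this class, choosing the perturbations adaptively saves a factor of exactly four in the threshold.

**Keywords.** Simultaneous Perturbation, Gain Matrix, Minimax Lower Bound, Adaptive Measurement, Phase Transition

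## 1. INTRODUCTION

Let a static system with input $u\in\mathbb R^n$ be observed through

$$z=Qu+\psi, \tag{1}$$

where $Q$ is an unknown orthogonal matrix and $\psi$ is noise. For a desired output $r$, the optimal input is $u_*=Q^\top r$. The output error $\|Qu-r\|$ equals the input error $\|u-u_*\|$.

A Robbins-Monro procedure needs a gain matrix that turns output errors into input corrections. Adaptive procedures estimate this matrix, and their theory in fixed dimension is classical (Wei(1987)). Maeda and Kanata(1994) estimate it by the simultaneous perturbation of Spall(1992), using independent random directions. Their procedure takes two measurements per iteration in every dimension. We ask how many measurements are needed in total, and how much is lost by drawing the directions independently. System (1) is a natural test, since it satisfies their conditions on the system and is linear and perfectly conditioned.

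The closest earlier result is due to Dereziński et al.(2026). They show that, without noise, at least $n/2$ products $Qu$ are needed to solve an orthogonal system to constant accuracy. Their proof uses the fact that the unobserved part of a Haar matrix remains Haar. With noise, every direction can be partly observed, and this description is lost. Lower bounds of order $n^2$ are known in other models: for noisy scalar function values (Shamir(2013)), and for quantum inversion of a unitary (Chen et al.(2025)). These do not give the threshold or the limiting error for (1).

We determine both. The threshold turns out to be the phase transition found in lattice gauge theory by Gross and Witten(1980) and Wadia(1980). Our lower bound also uses the large-$n$ formula of Brézin and Gross(1980) for a group integral. The formula is theirs, and we prove the orthogonal version that we need.

## 2. MAIN ALGORITHM AND LIMIT THEOREMS

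The algorithm has two stages.

**Gain estimation.** Draw a uniform unit vector $e$, and put $\Pi=I-ee^\top$ and $M_0=0$. For $t=1,\dots,N_1$, draw a unit vector $\xi_t$ uniformly from the kernel of $\Pi M_{t-1}$. Measure $z_t$ at the input $\xi_t$, and set

$$M_t=M_{t-1}+\sigma^{-2}z_t\xi_t^\top. \tag{2}$$

The gain $K$ is an orthogonal polar factor of $\Pi M_{N_1}$, chosen uniformly among the possible ones.

**Refinement.** Fix a real polynomial $q(\zeta)=1-\zeta\sum_{k<d}p_k\zeta^k$, and put $v_0=r$. Given $v_k$, average $\lceil n^{3/2}\rceil$ measurements at $K^\top v_k/\|K^\top v_k\|$. Multiply the average by $\|K^\top v_k\|$ to obtain $v_{k+1}$. The estimate $\hat u$ is the projection of $K^\top\sum_{k<d}p_kv_k$ onto the unit ball.

Up to scale, (2) is the usual averaged perturbation estimate of the Jacobian. The change lies in the choice of $\xi_t$, which makes almost all singular values of the estimate nearly equal. The refinement is a residual polynomial method, as in Saad and Schultz(1986), and takes only $o(n^2)$ measurements.

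**Conditions**

[1] $Q\in O(n)$ is unknown, and $r$ is a known unit vector.

[2] The noises are independent $N(0,\sigma^2I)$ vectors, with $\sigma>0$ fixed.

[3] A procedure makes $N$ measurements at inputs with $\|u_t\|\le1$. Inputs may depend on earlier observations and on auxiliary randomness.

[4] $N/(\sigma^2n^2)\to\tau\in(0,\infty)$ as $n\to\infty$.

The *risk* of a procedure is $\sup_Q\mathrm E\|\hat u-u_*\|^2$. Let $R_n$ be its infimum over all procedures.

**Theorem 2.1** Under [1]–[4],

$$\lim_{n\to\infty}R_n=\begin{cases}\dfrac{1+\sqrt{1-4\tau}}2,&\tau<1/4,\\[2mm]0,&\tau>1/4.\end{cases}$$

For a suitable $q$, the limiting risk of the main algorithm is arbitrarily close to this value.

**Theorem 2.2** Under [1]–[4], suppose that the first $N-o(n^2)$ inputs are independent and uniform on $\{\pm n^{-1/2}\}^n$. Whatever the remaining inputs and the estimator, the lower limit of the risk is at least $\max(1-\tau,0)$. Procedures of this kind come arbitrarily close to this value.

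The lower bound of Theorem 2.1 uses [3] only through the energy bound $\sum\|u_t\|^2\le N$. It therefore covers the recursion of Maeda and Kanata(1994) whenever that recursion is run within this budget. By appending zero outputs, it also applies to systems with more outputs than inputs. Theorem 2.2 isolates the effect of independent perturbations. It is not a statement about their literal recursion, which also moves the centre of the perturbations.

## 3. PROOF OF THE LOWER BOUNDS

We give $Q$ the Haar prior and bound the Bayes risk. We first find a quantity, $r^\top Hr$ below, whose mean no procedure can appreciably reduce below the threshold. We then show that it bounds the posterior variance from below.

We assume $n\ge3$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.

### 3.1 The posterior distribution

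Put $x_t=u_t/\sigma$, $\eta_t=\psi_t/\sigma$ and $M=\sum_t(Qx_t+\eta_t)x_t^\top$. Since $\|Qx_t\|=\|x_t\|$, the posterior density is $e^{\langle M,Q\rangle}/\Phi(M)$, where

$$\Phi(M)=\int_{O(n)}e^{\langle M,Q\rangle}dQ .$$

The posterior mean is $\hat Q=\nabla\log\Phi$, and the Bayes risk is $\mathrm E\,r^\top(I-\hat Q\hat Q^\top)r$.

Let $s_j$ be the singular values of $M$, and put $\lambda_j=s_j^2$. Sign symmetry gives $\Phi=\int\prod_j\cosh(s_jQ_{jj})\,dQ$. Thus $\Phi$ is a symmetric entire function of the $\lambda_j$, and hence an entire function of $S=MM^\top$. Comparing Taylor coefficients, every partial derivative $\partial_\lambda^\nu$ satisfies

$$0\le\partial_\lambda^\nu\Phi\le\Phi\qquad(\lambda_j\ge0). \tag{3}$$

Define the symmetric matrix $H=2\nabla_S\log\Phi$ and the scalar $\theta=1-\operatorname{tr}H$. Then $\hat Q=HM$ and $H(0)=I/n$. In the singular bases of $M$, the matrices $H$ and $\hat Q$ are diagonal, with entries

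$$h_j=2\partial_{\lambda_j}\log\Phi\ge0,\qquad g_j=s_jh_j\in[0,1].$$

As $\log\Phi$ is convex and symmetric in $s$, the entry $g_i$ increases with $s_i$, and $s_j\ge s_i$ implies $g_j\ge g_i$. We also have

$$1-g_i\le n/(2s_i). \tag{4}$$

To see this, take $M$ diagonal. Under Haar measure and given $Q_{ii}=y$, the complementary block has the law of $U\operatorname{diag}(y,1,\dots,1)V$ with independent Haar $U,V$. The posterior density of $y$ is therefore proportional to $(1-y^2)^{(n-3)/2}\chi(y)e^{s_iy}$, with $\chi$ even and convex. Since $g_i=\mathrm E|y|\tanh(s_i|y|)$, deleting $\chi$ can only decrease $g_i$. After deletion, $1-y$ has a gamma density times a nonincreasing function, so its mean is at most $(n-1)/(2s_i)$.

For a vector $x$, let $\partial_a$ denote differentiation in the direction $e_ax^\top$. Put

$$D_x=\sum_a\partial_a^2-\|x\|^2,\qquad\mathcal G_x\varphi=\Phi^{-1}D_x(\Phi\varphi).$$

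We have $D_x\Phi=0$, so $\mathcal G_x=\sum_a\partial_a^2+2\sum_a(\partial_a\log\Phi)\partial_a$. For a function $\varphi$ of the singular values, at diagonal $M$ and with $x=e_i$,

$$\sum_a\partial_a^2\varphi=\varphi_{ii}+\sum_{j\ne i}\frac{s_i\varphi_i-s_j\varphi_j}{s_i^2-s_j^2}. \tag{5}$$

Here subscripts denote derivatives in $s$, and quotients are extended by continuity. Taking $\varphi=\Phi$ gives

$$1=g_i^2+\partial_{s_i}g_i+\sum_{j\ne i}V_{ij},\qquad V_{ij}=\frac{s_ig_i-s_jg_j}{s_i^2-s_j^2}. \tag{6}$$

The term $V_{ij}$ is the posterior mean of $Q_{ji}^2$. Hence $0\le V_{ij}\le\min(1,|s_i-s_j|^{-1})$.

### 3.2 A nearly conserved quantity

**Lemma 3.1** We have $0\le\theta\le1$, and $\theta=0$ at singular $M$. At invertible $M$,

$$\mathcal G_xH=-2\theta\,M^{-\top}xx^\top M^{-1},\qquad\mathcal G_x\theta=2\theta\|M^{-\top}x\|^2. \tag{7}$$

At the end of any procedure, $\mathrm E[r^\top Hr+\theta]\ge1/n$.

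*Proof.* Put $\Psi=\Phi H$ and $b=\sum_a(\partial_a\Psi)e_a$. Apply $\sum_a\partial_a(\,\cdot\,)e_a$ to the identity $M^\top\Psi=\int Q^\top e^{\langle M,Q\rangle}dQ$. This gives $x\operatorname{tr}\Psi+M^\top b=\Phi x$, that is,

$$M^\top b=\Phi\theta x.$$

Choosing $x\in\ker M$ shows that $\theta=0$ at singular $M$. Also $0=D_x(\nabla\Phi)=D_x(\Psi M)=(D_x\Psi)M+2bx^\top$. This proves (7).

After one measurement at $x$, the conditional mean of $\varphi(M)$ is the value at $t=1$ of

$$\Phi(M)^{-1}e^{-t\|x\|^2/2}\,\mathrm E(\Phi\varphi)(M+\sqrt t\,\eta x^\top),\qquad\eta\sim N(0,I).$$

If $\mathcal G_x\varphi\ge0$, this expression is nondecreasing in $t$, so $\varphi(M)$ is a submartingale. Differentiation under the expectation is valid because the functions used here and their derivatives grow at most exponentially.

First take the bounded function $\varphi=\max(-\theta,0)^3$. By (7), convexity and continuity, $\mathcal G_x\varphi\ge0$. Start from any $M$, with $Q$ drawn from the corresponding posterior, and measure at $e_1,\dots,e_n$ cyclically. Every $s_j$ tends to infinity and $h_j\le1/s_j$, so $\theta\to1$. Hence $\varphi(M)=0$, which means $\theta\ge0$.

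Now (7) gives $\mathcal G_x(r^\top Hr+\theta)\ge0$. The initial value of $r^\top Hr+\theta$ is $1/n$. ∎

Next we find where $\theta$ is negligible. Let

$$P(c)=\sum_j(s_j^2+c)^{-1/2},$$

let $c=c(M)$ be the least $c\ge0$ with $P(c)\le2$, and put $w_j=\sqrt{s_j^2+c}$. Then $c\le n^2/4$ and $w_j\ge1/2$. Unless another argument is shown, $P$ means $P(c(M))$. The power mean inequality gives, for every $c'>0$,

$$-P'(c')\ge P(c')^3/(2n^2). \tag{8}$$

**Lemma 3.2** $\theta\le\exp\{-8c^{3/2}/(3n^2)\}$.

*Proof.* For invertible $M$ and $0\le a\le n$, define

$$B_a=e^{2a}\prod_j\frac{s_j}{a+\sqrt{s_j^2+a^2}}.$$

Then $B_0=1$ and $\frac{d}{da}\log B_a=2-P(a^2)$. By (8), $P(a^2)\ge2+4(c-a^2)/n^2$ for $a^2<c$. Integrating up to $a=\sqrt c$, we see that it suffices to prove $\theta\le B_a$.

Suppose this fails. Then for some $\delta>0$ and all small $\epsilon>0$, the function

$$\theta-B_a-\epsilon\log(1+\|M\|_F^2) \tag{9}$$

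has supremum greater than $\delta$ over $(M,a)$. The supremum is attained, because $\theta$ is bounded and vanishes at singular matrices. At a maximum, $a\ne0$ because $\theta\le1$, and $a\neq n$ because $P(n^2)\le1$. Therefore $P(a^2)=2$ and $a^2=c$.

We may take the maximizing $M$ diagonal. At this point apply $\mathcal A=\sum_iw_i\mathcal G_{e_i}$. By (7), $\mathcal A\theta=2\theta\sum w_i/s_i^2\ge4\delta$. For $U=\log B_a$ we have $U_i=a/(s_iw_i)$ and $U_{ii}+U_i^2\le-a/w_i^3$. By (5),

$$\frac{\mathcal AB_a}{aB_a}\le2\operatorname{tr}H-\sum_i\frac1{w_i^2}-\sum_{i\ne j}\frac1{w_j(w_i+w_j)}\le2\operatorname{tr}H-\frac{P^2}2\le0.$$

Since $w_i\le s_i+n$, the quantity $\mathcal A\log(1+\|M\|_F^2)$ is bounded by a constant depending only on $n$. For small $\epsilon$, the operator $\mathcal A$ applied to (9) is thus positive. This is impossible at a maximum. ∎

### 3.3 Approximation of the posterior mean

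The Brézin-Gross expression, in our normalization, is

$$F(M)=\sum_jw_j-\frac14\sum_{j,l}\log(w_j+w_l)-\frac c2.$$

With $w=\sqrt{\lambda+c}$, define

$$h^*(\lambda)=\frac1w\Big(1-\frac12\sum_l\frac1{w+w_l}\Big)=\frac{1-P/2}{w}+\frac12\sum_l\frac1{w_l(w+w_l)}. \tag{10}$$

Put $g_i^*=s_ih^*(\lambda_i)$ and $k(\lambda)=\lambda h^*(\lambda)$. From (10),

$$0\le-\lambda h^{*\prime}\le\frac{h^*}2\le\frac1{2w},\qquad0\le1-g_i^*\le\min\Big(1,\frac n{s_i}\Big),\qquad\sum_jh^*(\lambda_j)=P-\frac{P^2}4. \tag{11}$$

The counterpart of (6) is the identity

$$1=\lambda h^*(\lambda)^2+\sum_j\frac{k(\lambda)-k(\lambda_j)}{\lambda-\lambda_j}. \tag{12}$$

To verify it, insert the two forms in (10) and symmetrize the double sums in $j,l$. This gives

$$\sum_j\frac{w^2h^*(\lambda)-w_j^2h^*(\lambda_j)}{\lambda-\lambda_j}=1-w^2h^{*2},\qquad\sum_j\frac{h^*(\lambda)-h^*(\lambda_j)}{\lambda-\lambda_j}=-h^{*2}\quad(\text{if }P=2).$$

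Since either $c=0$ or $P=2$, we may subtract $c$ times the second equation from the first.

**Lemma 3.3** There are constants $\kappa_n$ such that, for each fixed $L$ and all large $n$,

$$|F-\log\Phi-\kappa_n|\le n^{7/4}\qquad\text{when }\|M\|_*\le Ln^2.$$

*Proof.* With $c$ treated as a free variable, $\partial F/\partial c=-(P-2)^2/8$. This vanishes to second order wherever $c(M)$ varies. Hence $F$ is $C^2$, and its first two derivatives can be computed with $c$ held fixed:

$$F_i=g_i^*,\qquad F_{ij}=\delta_{ij}\{h^*(\lambda_i)+2\lambda_ih^{*\prime}(\lambda_i)\}+\frac{s_is_j}{2w_iw_j(w_i+w_j)^2}. \tag{13}$$

Let $\Delta$ be the Laplacian in all entries of $M$. By (5) and (12),

$$e^{-F}\Delta e^F-n=\sum_i\Big\{\lambda_ih^{*\prime}(\lambda_i)+\frac{\lambda_i}{8w_i^4}\Big\}.$$

By (11) and $P\le2$, this lies in $[-1,1]$. For a standard matrix Brownian motion $W_t$, it follows that

$$|\log\mathrm Ee^{F(M+W_t)}-F(M)-nt/2|\le t/2.$$

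Put $\Gamma=F-\log\Phi$. A Gaussian change of measure turns this inequality into

$$|\Gamma(M)-\log\mathrm Ee^{\Gamma(M+tQ+W_t)}|\le t/2,$$

where $Q$ has the posterior law at $M$ and is independent of $W_t$.

By (4) and (11), $|\Gamma_i|\le\min(1,n/s_i)$. For $t\ge n$, put $\rho=(n/t)(1+\log(t/n))$. Integrating one singular value at a time gives $|\Gamma(M')-\Gamma(tI)|\le\rho\sum_i|s_i(M')-t|$. For $M'=M+tQ+W_t$, Mirsky's inequality bounds the sum by $\|M\|_*+\sqrt n\|W_t\|_F$. Gaussian concentration now yields

$$|\Gamma(M)-\Gamma(tI)|\le t/2+\rho(Ln^2+n^{3/2}\sqrt t)+\rho^2nt/2.$$

For $t=n^{5/3}$ the right side is $O(n^{5/3}\log n)$. ∎

Lemma 3.3 controls most singular directions. An adaptive procedure may, however, align $r$ with an exceptional one, so we need a bound in every direction. For fixed $\alpha,L>0$, let

$$\mathcal D(\alpha,L)=\{M:\ c(M)\ge\alpha n^2,\ \|M\|_*\le Ln^2\}.$$

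**Lemma 3.4** Uniformly on $\mathcal D(\alpha,L)$,

$$I-\hat Q\hat Q^\top\succeq H/h^*(0)-o(1)I.$$

*Proof.* Constants may depend on $\alpha$ and $L$. On this set, changing one $s_j$ arbitrarily, or changing $s$ by $o(n^2)$ in $\ell_1$, changes $P(c')$ by $o(1)$ for $c'\ge\alpha n^2/2$. By (8), it changes $c$ by $o(n^2)$.

*Step 1: average error.* Let $v$ have length $n^{11/8}$ and point along $g-g^*$. Then $\|v\|_1=o(n^2)$, and by (13) the Hessian of $F$ has norm $O(1/n)$ between $s$ and $s+v$. Convexity and Lemma 3.3 give

$$\langle g,v\rangle\le\log\Phi(s+v)-\log\Phi(s)\le\langle g^*,v\rangle+O(n^{7/4}).$$

Therefore

$$\sum_j(g_j-g_j^*)^2=O(n^{3/4}). \tag{14}$$

*Step 2: $\max_i(g_i-g_i^*)\le o(1)$.* Suppose instead that $g_1-g_1^*\ge\epsilon_0>0$ along a sequence. By (11), $s_1/n$ is bounded along it.

Let $\gamma_n(y)$ be the value of $g_1$ when $s_1$ is replaced by $ny$. This function is nondecreasing. Pass to a subsequence on which $\gamma_n\to\gamma$ pointwise, $c/n^2\to c_0\ge\alpha$, and the empirical law of the $s_j/n$ converges weakly to a probability measure $\mu$. Put $\omega(y)=\sqrt{y^2+c_0}$. Whatever the value of $s_1$, we have locally uniformly

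$$nh^*(n^2y^2)\to\bar h(y)=\frac12\int\frac{d\mu(y')}{\omega(y')\{\omega(y)+\omega(y')\}}.$$

Write $\gamma^*(y)=y\bar h(y)$ and $\delta(y)=\{\gamma(y)-\gamma^*(y)\}/y$. Our supposition and monotonicity give $\delta(y_0)>0$ for some $y_0>0$.

Take any $y_1>0$ with $\delta(y_1)>0$. We claim that $\delta$ is nondecreasing on some interval $[y_1,y_2)$. Choose $y_2>y_1$ and $\epsilon>0$ such that $\gamma^*\le\gamma(y_1)-\epsilon$ on $[y_1,y_2]$. Call an index $j\ne1$ *near* if $s_j/n\in[y_1,y_2]$. When $s_1=ny_1$ and $n$ is large, every near index satisfies $g_j\ge g_1\ge g_j^*+\epsilon/2$. By (14) there are $O(n^{3/4})$ near indices. In particular $\mu((y_1,y_2))=0$.

Integrate (6), with $i=1$ and $s_1=ny$, over a compact subinterval of $(y_1,y_2)$.

- The derivative term contributes at most $1/n$.
- Each near index contributes $O(n^{-1}\log n)$, by the bound on $V_{1j}$.
- In each remaining term the coefficient of $g_j$ is $O(1/n)$. By (14), replacing all these $g_j$ by $g_j^*$ costs $o(1)$.

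Passing to the limit, we obtain for almost every $y\in(y_1,y_2)$

$$1=\gamma(y)^2+\int\frac{y\gamma(y)-y'\gamma^*(y')}{y^2-y'^2}\,d\mu(y').$$

By (12), in which each summand is $O(1/n)$, the same equation holds with $\gamma^*(y)$ in place of $\gamma(y)$. Subtract the two equations and divide by $y(\gamma-\gamma^*)>0$:

$$\delta(y)=\int\frac{d\mu(y')}{y'^2-y^2}-2\bar h(y).$$

The right side is continuous and increasing on $(y_1,y_2)$. Since $\gamma$ is monotone, the equality holds throughout this interval, and $\delta(y_1+)\ge\delta(y_1)$. This proves the claim.

The function $\delta$ has no downward jumps, so the claim implies $\delta\ge\delta(y_0)$ on all of $[y_0,\infty)$. This contradicts $\delta(y)\le1/y$.

*Step 3: $h_i\le h^*(\lambda_i)+o(1/n)$.* Add $t$ to every $\lambda_j$, where $0\le t\le\alpha n^2/2$. Then $c$ decreases by $t$, while $w_j$ and $h^*(\lambda_j)$ are unchanged. Also

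$$\frac{dh_i}{dt}=\sum_j\partial_{\lambda_j}h_i=-\partial_{\lambda_i}\theta.$$

By Lemma 3.2, $0\le\theta\le e^{-\alpha'n}$ for some $\alpha'>0$ along this path, even after $\lambda_i$ is increased by up to $1$. By (3), $\partial_{\lambda_i}^2\theta=O(n)$. A forward difference of step $e^{-\alpha'n/2}$ shows that $\partial_{\lambda_i}\theta$ is exponentially small. Hence so is the total change in $h_i$. At the end of the path $s_i\ge n\sqrt{\alpha/2}$, and we divide the inequality of Step 2 by $s_i$.

*Step 4: conclusion.* Since $P=2$, we can write $h^*(\lambda)=\mathrm E(w+Y)^{-1}$, where $Y=w_l$ with probability $1/(2w_l)$. Put $a=\sqrt c$. Decreasing functions of $Y$ are positively correlated, so

$$h^*(0)-h^*(\lambda)=(w-a)\,\mathrm E\frac1{(w+Y)(a+Y)}\ge(w-a)h^*(0)h^*(\lambda).$$

Also $\lambda h^*(\lambda)\le w-a$, because $Y\ge a$. Hence $1/h^*(\lambda)-\lambda h^*(\lambda)\ge1/h^*(0)$, which gives $1-g_i^{*2}\ge h^*(\lambda_i)/h^*(0)$. By (11), $nh^*(0)\ge1$. Steps 2 and 3 now give $1-g_i^2\ge h_i/h^*(0)-o(1)$ for every $i$. ∎

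**Lemma 3.5** Suppose that, with probability $1-o(1/n)$, the final matrix $M$ lies in $\mathcal D(\alpha,L)$ and satisfies $1/(nh^*(0))\ge\beta$. Then the Bayes risk is at least $\beta-o(1)$.

*Proof.* Call this event $A$. On $A$, Lemma 3.2 makes $\theta$ exponentially small. Everywhere, $r^\top Hr+\theta\le1$. Lemma 3.1 therefore gives $n\mathrm E[r^\top Hr;A]\ge1-o(1)$. Apply Lemma 3.4. ∎

### 3.4 The lower bound of Theorem 2.1

Let $\tau<1/4$. We have $\langle M,Q\rangle=\sum\|x_t\|^2+\sum\langle\eta_t,Qx_t\rangle$. The first sum is at most $N/\sigma^2$. The second is a martingale with variance at most $N/\sigma^2$. By conditional Jensen and Chebyshev's inequality, with probability $1-O(n^{-3/2})$,

$$\mathcal E:=\langle M,\hat Q\rangle=\sum s_jg_j\le N/\sigma^2+n^{7/4}.$$

We work on this event. By (4), $\|M\|_*\le\mathcal E+n^2/2=O(n^2)$.

By (10) and (11),

$$\mathcal E^*(M):=\sum s_jg_j^*=\sum w_j-n^2/4-c.$$

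Since $c=0$ or $P=2$, the derivative of $\mathcal E^*(\rho M)$ in $\rho$ lies in $[0,\|M\|_*]$. The derivative of $F(\rho M)$ is $\mathcal E^*(\rho M)/\rho$. Convexity and Lemma 3.3 give

$$\epsilon\mathcal E\ge\log\Phi(M)-\log\Phi((1-\epsilon)M)\ge\epsilon\mathcal E^*-\epsilon^2\|M\|_*-2n^{7/4}.$$

Taking $\epsilon=n^{-1/8}$ yields $\mathcal E^*\le(\tau+o(1))n^2$.

Put $a=\sqrt c/n$ and $b=n^{-2}\sum w_j-1/2$. Since $P\le2$, the Cauchy-Schwarz inequality gives $b\ge0$. The bound on $\mathcal E^*$ reads

$$a^2-b\ge1/4-\tau-o(1).$$

Thus $M\in\mathcal D(\alpha,L)$ for fixed $\alpha,L$. Jensen's inequality in (10) gives $nh^*(0)\le a^{-1}\{1-(1+2a+2b)^{-1}\}$. Consequently

$$\frac1{nh^*(0)}\ge a+\frac a{2(a+b)}\ge\frac12+a-\frac b{2a}\ge\frac12+\sqrt{a^2-b}.$$

Lemma 3.5 applies with every $\beta<1/2+\sqrt{1/4-\tau}$. ∎

### 3.5 The lower bound of Theorem 2.2

Let $\tau<1$, and let $X=\sum x_tx_t^\top$, summed over the sign inputs. Since $\mathrm E\|X-\mathrm EX\|_F^2=O(n^2)$, we have $\|X-\tau nI\|_*=o(n^2)$ in probability. We condition on sign inputs with this property. Their contribution to $M$ has the law of $QX+GX^{1/2}$, where $G$ is a standard Gaussian matrix.

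For the last $o(n^2)$ inputs, put $Z=\sum\eta_tx_t^\top$. The martingale $\|Z\|_F^2-n\sum\|x_t\|^2$ has increments

$$2\eta_t^\top Z_{t-1}x_t+(\|\eta_t\|^2-n)\|x_t\|^2,$$

so its variance is $o(n^5)$. Now use Chebyshev's inequality, $\|Z\|_*\le\sqrt n\|Z\|_F$, and $\|X^{1/2}-\sqrt{\tau n}I\|_F^2\le\|X-\tau nI\|_*$. For each $\epsilon>0$, with probability $1-o(1/n)$,

$$\|M-\tau nQ-\sqrt{\tau n}\,G\|_*\le\epsilon n^2.$$

By Dozier and Silverstein(2007), the singular value distribution of $\tau Q+\sqrt{\tau/n}\,G$ converges to a law $\mu$ whose transform $m(z)=\int(y^2-z)^{-1}d\mu(y)$ satisfies

$$m=\frac{1+\tau m}{\tau^2-z(1+\tau m)^2}\qquad(z\notin[0,\infty)).$$

By Gaussian concentration and Mirsky's inequality, the empirical law of the $s_j/n$ lies in any fixed neighbourhood of $\mu$ with probability $1-o(1/n)$.

It remains to compute the limits of $c/n^2$ and $nh^*(0)$. The equation for $m$ says that $-1/\tau-m$ is a root of the cubic

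$$(1+\tau b)(1-zb^2)=b.$$

Its three roots sum to $-1/\tau$, so the other two sum to $m$. With $\ell=1/b$, the cubic becomes $z=\ell^2-\ell^2/(\ell+\tau)$. The finite critical points of this rational function are $0$ and $\ell_\pm=-\tau+(1\pm\sqrt{1+8\tau})/4$, so all critical values are real. Since $0<\ell_+<1-\tau$, the value at $\ell_+$ is negative. Call it $-c_0$.

Let $b_1(z)$ be the branch with $\ell>\ell_+$ for real $z>-c_0$. It extends analytically to $\mathbb C\setminus(-\infty,-c_0]$, with $b_1(0)=1/(1-\tau)$ and $b_1(z)\sim z^{-1/2}$ at infinity. For $z<-c_0$ the cubic has exactly one real root, which must be $-1/\tau-m$. The two boundary values of $b_1$ are the nonreal roots, so they sum to $m$.

With $\omega=\sqrt{y^2+c_0}$, consider on $\operatorname{Re}w\ge0$ the two functions

$$b_1(w^2-c_0)\qquad\text{and}\qquad\frac12\int\frac{d\mu(y)}{\omega(\omega+w)}.$$

For each of them, the values at $w$ and $-w$ on the imaginary axis sum to $m(w^2-c_0)$. Their difference therefore extends to an odd entire function that vanishes at infinity. By Liouville's theorem they are equal.

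Letting $w\to\infty$ gives $\int d\mu/\omega=2$, so $c/n^2\to c_0>0$. Taking $w=\sqrt{c_0}$ gives $nh^*(0)\to1/(1-\tau)$. Lemma 3.5 applies with every $\beta<1-\tau$. ∎

## 4. PROOF OF THE UPPER BOUNDS

Give the first stage all $N_1=N-o(n^2)$ measurements not needed for the refinement. Each average in the refinement has mean squared error $O(n^{-1/2})$. If $\|K\|$ is bounded in probability, then $v_k=(QK^\top)^kr+o_P(1)$. Hence

$$\|\hat u-u_*\|\le\|q(QK^\top)r\|+o_P(1). \tag{15}$$

The left side is at most $2$, so the $o_P(1)$ term does not affect the limiting risk.

### 4.1 The upper bound of Theorem 2.1

The first stage is equivariant under $Q\mapsto UQV$ for orthogonal $U,V$. Thus the law of $QK^\top$ does not depend on $Q$ and is invariant under conjugation. We may take $Q$ to be Haar distributed, and

$$\mathrm E\|q(QK^\top)r\|^2=n^{-1}\mathrm E\|q(QK^\top)\|_F^2. \tag{16}$$

Write $M=M_{N_1}$. Because $\Pi M_{t-1}\xi_t=0$, all cross terms vanish in

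$$\Pi MM^\top\Pi=\sigma^{-4}\sum_t\Pi z_tz_t^\top\Pi.$$

Expand $z_t=Q\xi_t+\psi_t$. The martingales $\sum(\psi_t\psi_t^\top-\sigma^2I)$ and $\sum\psi_t(Q\xi_t)^\top$ have mean squared Frobenius norm $O(n^4)$. The remaining positive semidefinite term has trace $N_1$. Therefore

$$\mathrm E\|\Pi MM^\top\Pi-\sigma^{-2}N_1\Pi\|_*=O(n^{5/2}).$$

Taking square roots, we obtain

$$\|\Pi M-\sqrt\tau\,nK\|_*=o_P(n^2). \tag{17}$$

Condition on the data, the auxiliary randomness and $v=Q^\top e$. Let $R$ be the reflection exchanging $v$ and $K^\top e$, or the identity if they coincide. Then $Q=WKR$, where $W$ fixes $e$ and can be regarded as an element of $O(n-1)$. By (17), the conditional density of $W$ with respect to Haar measure is proportional to

$$\exp\{\sqrt\tau\,n\operatorname{tr}W+o_P(n^2)\},$$

uniformly in $W$. The matrices $QK^\top$ and $W$ differ by rank at most one, so they have the same limiting spectral moments.

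By Weyl's formula, on each component of $O(n-1)$ the cosines $y_1,\dots,y_k$ of the free eigenangles have Haar density proportional to

$$\prod_{i<j}(y_i-y_j)^2\prod_j(1-y_j)^{\pm1/2}(1+y_j)^{\pm1/2},\qquad k=n/2+O(1).$$

Our density multiplies this by $\exp\{-k\sum V(y_j)+o_P(n^2)\}$, where $V(y)=-4\sqrt\tau\,y$.

We use the large deviation principle for such ensembles (Bloom et al.(2015), Theorem 1.1, which covers Jacobi weights). For continuous $V$, the empirical measure leaves any fixed neighbourhood of the minimizer of

$$\iint\log\frac1{|y-y'|}\,d\nu\,d\nu+\int V\,d\nu$$

with probability at most $e^{-\delta k^2}$, for some $\delta>0$ and all large $k$. A factor $e^{o(n^2)}$ does not change this conclusion.

For our $V$ the minimizer is the law of Gross and Witten(1980). In the angle $\phi$, with $y=\cos\phi$, it has density $(1+2\sqrt\tau\cos\phi)/(2\pi)$ if $\tau\le1/4$. If $\tau>1/4$, it is supported on the proper arc $\cos\phi\ge1-\tau^{-1/2}$. Hence (16) tends to $\int|q(e^{i\phi})|^2d\nu$.

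For $\tau<1/4$, put $\beta=(1+\sqrt{1-4\tau})/2$ and $\rho=\sqrt\tau/\beta<1$. The density has the Szegő factorization

$$1+2\sqrt\tau\cos\phi=\beta|1+\rho e^{i\phi}|^2.$$

For $q(\zeta)=\sum_{k=0}^d(-\rho\zeta)^k$ the integral equals $\beta(1+\rho^{2d+2})$, which tends to $\beta$ as $d\to\infty$.

For $\tau>1/4$, Runge's theorem gives polynomials $p$ that approximate $1/\zeta$ uniformly on the arc. By symmetry they can be taken real. Then $q=1-\zeta p$ makes the integral arbitrarily small. ∎

### 4.2 The upper bound of Theorem 2.2

Use independent sign inputs in (2), and take $K=M_{N_1}/(\tau n)$. The sample covariance of order $n^2$ sign vectors is consistent in operator norm, so $\|X/(\tau n)-I\|\to0$ in probability. Hence, in operator norm,

$$QK^\top=I+\tau^{-1/2}C+o_P(1),$$

where $C$ has independent $N(0,1/n)$ entries. The vectors $r,Cr,\dots,C^dr$ are asymptotically orthonormal, because each new orthogonal direction is mapped by $C$ to a fresh Gaussian vector. Choose

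$$q(\zeta)=\sum_{k=0}^d\tau^k(1-\zeta)^k\Big/\sum_{k=0}^d\tau^k.$$

Then $\|q(QK^\top)r\|^2\to1/\sum_{k=0}^d\tau^k$ in probability. This tends to $\max(1-\tau,0)$ as $d\to\infty$, and (15) completes the proof. ∎

## 5. NUMERICAL COMPARISON

Table 1 evaluates the formulas of the two theorems. The entries are exact limits, not simulation results.

| $\tau$ | 0.09 | 0.16 | 0.24 | 0.26 | 0.50 | 1.00 |
|---|---|---|---|---|---|---|
| Independent perturbations | 0.91 | 0.84 | 0.76 | 0.74 | 0.50 | 0 |
| Optimal procedure | 0.90 | 0.80 | 0.60 | 0 | 0 | 0 |

Table 1. Best limiting squared error.

The two errors agree to first order for small $\tau$. Just above $\tau=1/4$, the adaptive choice removes the whole error, while independent perturbations leave almost three quarters of it.

## 6. CONCLUSION

For a large orthogonal system with Gaussian noise and inputs in the unit ball, the threshold for finding the optimal input is $\sigma^2n^2/4$ measurements. At any fixed fraction of this number below one, every procedure has limiting squared error above $1/2$. With independent sign perturbations followed by a short adaptive stage, the threshold is $\sigma^2n^2$. A kernel rule for the perturbations recovers the full factor of four.

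We have not determined the minimax risk at exactly $\tau=1/4$, nor the exact constants for non-orthogonal or general overdetermined systems.
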